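# SOLUTION MAPS OF STRONGLY MONOTONE COMPLEMENTARITY PROBLEMS AND OF CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The map sending a budget to the solution of a bounded, continuous, strongly monotone complementarity problem is compared with the solution maps of convex programs. Under pointwise monotonicity these maps are characterized, the Hölder exponent 1/2 of Bodo and Hanson is shown to be best possible, and each map is generated by a strongly convex program. When $m$ periods are coupled, the map is generated by a program that is strongly convex up to a logarithm and obeys the Bodo–Hanson estimate with a multiplier bound $m$ times as large. The factor $m$ in that estimate is exact. When a continuum of times is coupled, uniform convexity of power 4 is always attainable, and in general no smaller power is.

## 1. Introduction.

Karamardian (1969) proved that the complementarity problem

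$$x\ge0,\qquad f(x)\ge0,\qquad xf(x)=0 \tag{1.1}$$

has a unique solution in $E^n$ when $f$ is continuous and strongly monotone. Bodo and Hanson (1974) studied the problem for bounded measurable functions of time. Their method fixes a function $p$, which we call a budget, and solves

$$x(t)\ge0,\qquad ex(t)=p(t),\qquad x(t)f(x,t)=p(t)\min_i f_i(x,t), \tag{1.2}$$

where $e=(1,\dots,1)$. Write $\Lambda(p)$ for the solution and $\mu(p)=\min_i f_i(\Lambda(p),\cdot)$ for its multiplier. When $f$ is strongly monotone at each time, with constant $k$, the proof of their Lemma 3.3 gives the pointwise estimate

$$k|\Lambda(p)-\Lambda(q)|^2\le(p-q)(\mu(p)-\mu(q)). \tag{1.3}$$

If $|\mu|\le M$, it follows that $\Lambda$ is Hölder continuous with exponent $1/2$.

We ask how far this conclusion can be improved. Programs are the motivating examples of complementarity, so we ask in particular whether $\Lambda$ is as regular as the solution map of a strongly convex program. The answer depends on how the times are coupled.

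i) Under the pointwise hypothesis, the maps $\Lambda$ are exactly those built from paths whose energy integrals are equicontinuous. Each is generated by a strongly convex program with constant $k$ and multipliers bounded by $3M$.

ii) Suppose that strong monotonicity holds only after summation over $m$ periods. Then $\Lambda$ is generated by a program whose multipliers satisfy the summed form of (1.3) and are bounded by $mM$. No smaller factor than $m$ has this property. The objective that we construct is strongly convex up to a logarithmic factor, and we do not know whether that factor can be removed.

iii) Suppose that strong monotonicity holds only after integration over $[0,T]$. Then the Hölder estimate yields a bounded objective with modulus of convexity of order $r^4$. An example shows that this order cannot be improved.

The upper bound in ii) comes from a general theorem. Every continuous monotone map from a convex body in $E^m$ into a convex body $K$ becomes, after addition of another monotone map, a subgradient map with values in $mK$. This reverses the direction of the decomposition of Asplund (1970), in which a subgradient map is subtracted.

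Parametric problems have been studied by Megiddo (1978), Dafermos (1988) and Yen (1995), among others. The Lipschitz estimates in the last two papers depend on a Lipschitz constant for $f$. In the converse direction, Boldrin and Montrucchio (1986) generate smooth maps by convex programs, Mitra and Sorger (1999) generate Lipschitz maps, and Baes, Diehl and Necoara (2008) generate continuous maps without a prescribed modulus. Our bounds involve no Lipschitz constant. We know of no earlier form of the exact factor in ii), of the theorem behind it, or of the exact power in iii).

Section 2 contains the definitions and two constructions. Statements i), ii) and iii) are proved in Sections 3, 4 and 5.

Time ranges over $[0,T]$ with Lebesgue measure or, in Section 4, over $\{1,\dots,m\}$ with counting measure. Pointwise statements hold almost everywhere. The Euclidean norm is $|\cdot|$, and

$$\langle x,y\rangle=\int x(t)y(t)\,dt,\qquad \|x\|^2=\langle x,x\rangle .$$

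A convex body is a compact convex set with nonempty interior.

## 2. The Parametric Problem.

We normalize budgets to lie in $[0,1]$ and put

$$P=\{p\in L^\infty: 0\le p\le1\},\quad S_p=\{x\in L_n^\infty: x\ge0,\ ex=p\},\quad X=\bigcup_{p\in P}S_p .$$

Every map $f:X\to L_n^\infty$ considered is bounded and continuous for the norm $\|\cdot\|_\infty$.

**DEFINITION 2.1.** The map $f$ is *strongly monotone* with constant $k>0$ if

$$\langle x-y,f(x)-f(y)\rangle\ge k\|x-y\|^2\qquad(x,y\in X). \tag{2.1}$$

It is *pointwise strongly monotone* if the corresponding inequality holds between the integrands. A map satisfying (2.1) with $k=0$ is *monotone*.

Existence will be taken from the following theorem.

**THEOREM 2.2.** (Hartman and Stampacchia (1966)) Let $S$ be a nonempty bounded closed convex subset of a Hilbert space. Let $f$ be monotone on $S$ and continuous on its finite dimensional sections. Then some $x\in S$ satisfies $\langle f(x),z-x\rangle\ge0$ for all $z\in S$.

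**LEMMA 2.3.** If $f$ is strongly monotone with constant $k$, then (1.2) has a unique solution $\Lambda(p)$ for each $p\in P$, and

$$k\|\Lambda(p)-\Lambda(q)\|^2\le\langle p-q,\mu(p)-\mu(q)\rangle . \tag{2.2}$$

In the pointwise case (1.3) holds.

**PROOF.** The minimum of $\langle f(x),z\rangle$ over $z\in S_p$ is $\int p\min_i f_i(x,t)\,dt$. Thus (1.2) is equivalent to the variational inequality on $S_p\subset L_n^2$, and Theorem 2.2 supplies a solution.

If $x$ and $y$ are solutions for $p$ and $q$, then $f(x)=\mu(p)e+a$ and $f(y)=\mu(q)e+b$, where $a,b\ge0$ and $xa=yb=0$. Hence, pointwise,

$$(x-y)(f(x)-f(y))=(p-q)(\mu(p)-\mu(q))-xb-ya .$$

Both estimates follow, and $p=q$ gives uniqueness. ∎

We call $\Lambda$ the *solution map* of $f$. From now on $M>0$ is a bound for $|\mu|$. The next lemma is a converse to Lemma 2.3.

**LEMMA 2.4.** Let $\Xi:P\to L_n^\infty$ and $\tilde\mu:P\to L^\infty$ be bounded and continuous, with $e\Xi(p)=p$. Suppose that they satisfy (2.2) in place of $\Lambda$ and $\mu$. Then

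$$f(x)=\tilde\mu(ex)e+2k\,(x-\Xi(ex)) \tag{2.3}$$

is strongly monotone with constant $k$, and $\Lambda(p)$ is the point of $S_p$ nearest to $\Xi(p)$. If they satisfy (1.3), then $f$ is pointwise strongly monotone.

**PROOF.** With $h=x-y$ and $z=\Xi(ex)-\Xi(ey)$,

$$\langle h,f(x)-f(y)\rangle\ge k\|z\|^2+2k\langle h,h-z\rangle=k\|h\|^2+k\|h-z\|^2 .$$

The pointwise computation is the same. The first term of (2.3) is orthogonal to differences of points of $S_p$, so the variational inequality on $S_p$ is the one that characterizes the nearest point. ∎

**DEFINITION 2.5.** A *program* is given by a bounded convex function $\Phi$ on $X$, not necessarily differentiable. It *generates* $\Lambda$ if $\Lambda(p)$ is the unique minimizer of $\Phi$ on $S_p$ for each $p$. It has *modulus* $\omega\ge0$ if

$$\tfrac12\Phi(x)+\tfrac12\Phi(y)\ge\Phi\big(\tfrac12(x+y)\big)+\omega(\|x-y\|). \tag{2.4}$$

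It is *strongly convex* with constant $k$ if it has modulus $kr^2/8$. Its *value* is $\psi(p)=\Phi(\Lambda(p))$. A *multiplier map* is a bounded map $\nu:P\to L^\infty$ such that

$$\psi(q)\ge\psi(p)+\langle\nu(p),q-p\rangle\qquad(p,q\in P). \tag{2.5}$$

Denote the left side of (2.5) minus the right side by $D(q,p)$. By (2.5), $\Lambda(p)$ minimizes $\Phi(x)-\langle\nu(p),ex\rangle$ on $X$. For a strongly convex program this gives $D(q,p)\ge\frac k2\|\Lambda(q)-\Lambda(p)\|^2$. Adding the same inequality for $D(p,q)$ shows that (2.2) holds with $\nu$ in place of $\mu$.

Programs will be constructed by an envelope of the kind used by Afriat (1967) and by Mitra and Sorger (1999).

**LEMMA 2.6.** Let $\Lambda(p)\in S_p$ for each $p$, and let $\psi$ and $\nu$ be bounded. Let $\Theta$ be convex on $[0,\infty)$, with $\Theta(0)=0$ and $\Theta(s)>0$ for $s>0$. Suppose that

$$D(q,p)\ge\Theta(\|\Lambda(q)-\Lambda(p)\|^2)\qquad(p,q\in P). \tag{2.6}$$

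Then $\Lambda$ is generated by a program with value $\psi$, multiplier map $\nu$ and modulus $\Theta(r^2/4)$.

**PROOF.** Define

$$\Phi(x)=\sup_{p\in P}\big[\psi(p)+\langle\nu(p),ex-p\rangle+\Theta(\|x-\Lambda(p)\|^2)\big].$$

This function is bounded and convex. By (2.6), $\Phi(\Lambda(q))=\psi(q)$. The term $p=q$ shows that $\Phi>\psi(q)$ elsewhere on $S_q$. Since $\Theta$ is convex and superadditive,

$$\tfrac12\Theta(\|z+h\|^2)+\tfrac12\Theta(\|z-h\|^2)\ge\Theta(\|z\|^2+\|h\|^2)\ge\Theta(\|z\|^2)+\Theta(\|h\|^2).$$

Thus each term of the supremum has the stated modulus, and so does $\Phi$. ∎

## 3. Pointwise Monotone $f$.

The solution maps are characterized in Theorem 3.2. We begin with a form of F. Riesz's criterion for a square integrable derivative.

**LEMMA 3.1.** Let $\xi$ map $[0,1]$ into a Euclidean space and let $\alpha$ be real valued. Suppose that $k|\xi(b)-\xi(a)|^2\le(b-a)(\alpha(b)-\alpha(a))$ whenever $a<b$. Then $\xi$ is absolutely continuous and $k\int_a^b|\xi'|^2\le\alpha(b)-\alpha(a)$.

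**PROOF.** The function $\alpha$ is nondecreasing. For disjoint intervals $(a_j,b_j)$, Schwarz's inequality gives

$$k\Big(\sum_j|\xi(b_j)-\xi(a_j)|\Big)^2\le(\alpha(1)-\alpha(0))\sum_j(b_j-a_j).$$

Hence $\xi$ is absolutely continuous. The hypothesis gives $k|\xi'|^2\le\alpha'$ almost everywhere, and we integrate. ∎

**THEOREM 3.2.** A map $\Lambda$ is the solution map of a pointwise strongly monotone $f$ if and only if $\Lambda(p)(t)=\xi_t(p(t))$, where

i) $\xi_t(s)$ is measurable in $t$ and absolutely continuous in $s\in[0,1]$, with $\xi_t(s)\ge0$ and $e\xi_t(s)=s$;

ii) the functions $A_t(s)=\int_0^s|\xi_t'|^2$ are finite and form an equicontinuous family.

**PROOF.** (Necessity) By (1.3), $\Lambda$ is continuous for $\|\cdot\|_\infty$, and hence so is $\mu$. Both are uniformly continuous on the compact set of constant budgets. For rational constants $s$ put $\xi_t(s)=\Lambda(s)(t)$ and $\alpha_t(s)=\mu(s)(t)$. Outside one null set of times, these functions extend to equicontinuous families on $[0,1]$ that satisfy the hypothesis of Lemma 3.1. This gives i) and ii).

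For a general budget, (1.3) gives $k|\Lambda(p)(t)-\xi_t(s)|^2\le2M|p(t)-s|$ for all rational $s$. Letting $s\to p(t)$ gives the representation.

(Sufficiency) Put $\tilde\mu(p)(t)=A_t(p(t))$. Schwarz's inequality gives (1.3) with $k=1$. By ii), both $\tilde\mu$ and $\Lambda$ are bounded and continuous. Apply Lemma 2.4 with $\Xi=\Lambda$. ∎

The map $f$ just constructed extends to all of $L_n^\infty$, as Bodo and Hanson require. One truncates $ex$ to $[0,1]$ in (2.3), and the same computation proves pointwise strong monotonicity.

**COROLLARY 3.3.** For pointwise strongly monotone $f$,

$$\|\Lambda(p)-\Lambda(q)\|_\infty=o(\|p-q\|_\infty^{1/2})$$

uniformly as $\|p-q\|_\infty\to0$. No exponent greater than $1/2$ is valid for all such $f$, even when $n=2$.

**PROOF.** The first assertion follows from ii) and Schwarz's inequality. For the second, take $\xi_t(s)=\frac s2\big(1+|s-\frac12|^\gamma,\ 1-|s-\frac12|^\gamma\big)$, with $\gamma>\frac12$ arbitrarily close to $\frac12$. ∎

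**THEOREM 3.4.** If $f$ is pointwise strongly monotone with constant $k$, then $\Lambda$ is generated by a strongly convex program with constant $k$ and a multiplier map satisfying $|\nu|\le3M$.

**PROOF.** Fix $t$ and put $g=|\xi_t'|$, so that $k\int_0^1g^2\le2M$. Let $g^*(s)$ be the supremum of the averages of $g$ over intervals with $s$ as an endpoint. Each one-sided maximal operator has norm at most 2 on $L^2$ (Hardy and Littlewood (1930)). Thus $\int gg^*\le\sqrt8\int g^2$.

Define $\psi_t$ by $\psi_t''=kgg^*$, $\psi_t(0)=0$ and $\psi_t'(0)=-\psi_t'(1)$. Then $|\psi_t'|\le\sqrt8M$. For $a<b$,

$$\psi_t(b)-\psi_t(a)-(b-a)\psi_t'(a)=k\int_a^b(b-s)gg^*\,ds\ge k\int_a^bg(s)\Big(\int_s^bg\Big)ds=\frac k2\Big(\int_a^bg\Big)^2 .$$

The last member is at least $\frac k2|\xi_t(b)-\xi_t(a)|^2$. The case $b<a$ is symmetric.

The construction is measurable in $t$, since the other endpoint in the definition of $g^*$ may be taken rational. Apply Lemma 2.6 with $\psi(p)=\int\psi_t(p(t))\,dt$, $\nu(p)(t)=\psi_t'(p(t))$ and $\Theta(s)=ks/2$. ∎

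By Theorem 3.2, pointwise monotonicity prevents the budget at one time from affecting the solution at another. Problems with memory, such as those in Section 5 of Bodo and Hanson, therefore call for integrated monotonicity. In the remaining sections only (2.1) is assumed.

## 4. Finitely Many Periods.

The main tool of this section is Theorem 4.2. Its proof combines an integration over slopes, in the spirit of the Alexandrov maximum principle (see Caffarelli and Cabré (1995)), with Perron's method as used by Ishii (1987). The final averaging step follows an idea of Fathi and Siconolfi (2004). The integration is carried out first.

**LEMMA 4.1.** Let $C,K\subset E^m$ be convex bodies. Let $\mu:C\to K$ be monotone and continuously differentiable near $C$, and let $J$ be the symmetric part of its Jacobian. Let $\psi$ be continuous on $C$ and let $0\le\lambda<1/m$. Then there are $p_1\in C$, $y\in\operatorname{int}K$ and a symmetric matrix $H$ such that $H-\lambda J(p_1)$ is positive definite and

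$$\psi(p)\ge\psi(p_1)+y(p-p_1)+\tfrac12(p-p_1)H(p-p_1) \tag{4.1}$$

for all $p\in C$ near $p_1$.

**PROOF.** Put $\phi(y)=\max_{p\in C}[yp-\psi(p)]$ and let $\phi_\varepsilon$ be a standard mollification of $\phi$. Then $\phi_\varepsilon$ is convex and $\nabla\phi_\varepsilon\in C$. Since $J$ is positive semidefinite and Hessians are symmetric,

$$\operatorname{div}[\mu(\nabla\phi_\varepsilon)]=\operatorname{tr}[J(\nabla\phi_\varepsilon)\nabla^2\phi_\varepsilon]\ge0 .$$

Let $\mathbf n$ be the outer normal at $y\in\partial K$. Every $z\in K$ satisfies $z\mathbf n\le y\mathbf n$, so the divergence theorem gives

$$\int_K\operatorname{tr}[J(\nabla\phi_\varepsilon)\nabla^2\phi_\varepsilon]=\int_{\partial K}\mu(\nabla\phi_\varepsilon)\mathbf n\le\int_{\partial K}y\mathbf n=m\operatorname{vol}K .$$

By the theorem of Alexandrov (1939), the convex function $\phi$ has a second order Taylor expansion at almost every point. At such a point the first and second derivatives of $\phi_\varepsilon$ converge to those of the expansion. Fatou's lemma therefore yields such a point $y\in\operatorname{int}K$, with gradient $p_1$ and positive semidefinite Hessian $G$, for which $\operatorname{tr}[J(p_1)G]\le m$. Differentiability at $y$ implies $\phi(y)=yp_1-\psi(p_1)$.

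Choose $\eta>0$ so that $G_1=G+\eta I$ satisfies $\lambda\operatorname{tr}[J(p_1)G_1]<1$, and put $H=G_1^{-1}$. All eigenvalues of $\lambda G_1^{1/2}J(p_1)G_1^{1/2}$ are less than 1, so $H-\lambda J(p_1)$ is positive definite. For small $z$,

$$\psi(p)\ge(y+z)p-\phi(y+z)\ge(y+z)p-\phi(y)-zp_1-\tfrac12zG_1z .$$

The choice $z=H(p-p_1)$ gives (4.1). ∎

**THEOREM 4.2.** Let $C,K\subset E^m$ be convex bodies and let $\mu:C\to K$ be continuous and monotone. Then there are a convex function on $C$ and a selection $\nu:C\to mK$ of its subgradients such that $\nu-\mu$ is monotone.

**PROOF.** Let $\sigma_K$ be the support function of $K$. Call a function $\psi$ on $C$ *$\lambda$-admissible* if, whenever $p$ and $p+h$ lie in $C$,

a) $\psi(p+h)-\psi(p)\le\sigma_K(h)$;

b) $s\mapsto\psi(p+sh)-\lambda\int_0^sh\,\mu(p+\tau h)\,d\tau$ is convex on $[0,1]$.

Both conditions can be checked locally along segments. They are preserved by adding constants, by averaging, and by taking finite valued suprema.

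Suppose first that $\mu$ is continuously differentiable near $C$. A linear function with slope in $K$ is 0-admissible. By a) and the Arzelà–Ascoli theorem, there is a largest $\lambda\in[0,1/m]$ for which an admissible function exists. Assume that $\lambda<1/m$.

Fix $p_0\in C$ and let $\psi$ be the supremum of all $\lambda$-admissible functions vanishing at $p_0$. It is finite by a), and hence admissible. Take $p_1,y,H$ from Lemma 4.1. Let $\chi$ be the right side of (4.1) minus $\eta|p-p_1|^2$. We can choose $\eta>0$, and then a ball $B$ of radius $\rho$ about $p_1$, so that on $B\cap C$

$$\nabla\chi\in K,\qquad \nabla^2\chi-\lambda J\ge\eta I,\qquad \psi\ge\chi+\eta|p-p_1|^2 .$$

If $p_1\ne p_0$ we also require $p_0\notin B$.

Put $\tilde\psi=\max(\psi,\chi+\eta\rho^2/4)$ on $B\cap C$, and $\tilde\psi=\psi$ elsewhere. The two formulas agree where $|p-p_1|\ge\rho/2$, so $\tilde\psi$ is $\lambda$-admissible. Since $\tilde\psi(p_1)>\psi(p_1)$, the maximality of $\psi$ forces $p_1=p_0$.

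Thus every $p_0\in C$ has a $\lambda$-admissible function which, near $p_0$, is a quadratic with Hessian at least $\lambda J+\eta I$. Cover $C$ by $N$ such neighborhoods, take the smallest of the numbers $\eta$, and average the $N$ functions. For the average, the function in b) has second derivative at least $\eta|h|^2/N$ in the sense of distributions. Since $J$ is bounded, the average is $(\lambda+\varepsilon)$-admissible for small $\varepsilon>0$. This contradiction proves that $\lambda=1/m$.

For merely continuous $\mu$, let $\zeta$ be a smooth probability density with compact support in $\operatorname{int}C$. The maps $p\mapsto\int\mu((1-\varepsilon)p+\varepsilon z)\zeta(z)\,dz$ are smooth near $C$, are monotone, take values in $K$, and converge uniformly to $\mu$. The Arzelà–Ascoli theorem again gives a $(1/m)$-admissible $\psi$.

By b), $\psi$ is convex. By a), the convex function $m\min_{q\in C}[\psi(q)+\sigma_K(p-q)]$ extends $m\psi$ to $E^m$, and its subgradients lie in $mK$. Let $\nu$ be any selection of them. Comparing the one-sided derivatives at $s=0$ and $s=1$ in b) gives

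$$h[\nu(p+h)-\nu(p)]\ge h[\mu(p+h)-\mu(p)].\qquad∎$$

We now take the time set $\{1,\dots,m\}$, so that $P=[0,1]^m$.

**THEOREM 4.3.** If $f$ is strongly monotone with constant $k$, then $\Lambda$ is generated by a program such that

i) it has a multiplier map $\nu$ with $|\nu(p)(t)|\le mM$, and (2.2) holds with $\nu$ in place of $\mu$;

ii) it has a modulus, positive for $r>0$, with $\omega(r)\ge(1-o(1))\,kr^2/(8\log(1/r))$ as $r\to0$.

**PROOF.** By (2.2), $\Lambda$ is continuous and $\mu$ is continuous and monotone. Theorem 4.2 with $K=[-M,M]^m$ gives a convex $\psi$ with subgradients $\nu$ satisfying i).

Fix $p$ and $q=p+h$, and put $\xi(s)=\Lambda(p+sh)$. Lemma 3.1, applied with $h\,\mu(p+sh)$, gives $k\int_0^1\|\xi'\|^2\le2mM$. Applied with $\alpha(s)=h\,\nu(p+sh)$, it gives

$$D(q,p)=\int_0^1[\alpha(s)-\alpha(0)]\,ds\ge k\int_0^1(1-s)\|\xi'\|^2\,ds .$$

Schwarz's inequality with the weight $1-s+\varepsilon$ now yields

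$$k\|\Lambda(q)-\Lambda(p)\|^2\le[D(q,p)+2mM\varepsilon]\log(1+1/\varepsilon).$$

Hence (2.6) holds with

$$\Theta(s)=\sup_{0<\varepsilon\le1}\Big[\frac{ks}{\log(1+1/\varepsilon)}-2mM\varepsilon\Big].$$

This function is convex, vanishes at 0 and is positive elsewhere. The choice $\varepsilon=s/\log^2s$ gives $\Theta(s)\ge(1-o(1))ks/\log(1/s)$. Lemma 2.6 completes the proof. ∎

The next theorem shows that the factor $m$ is exact. Its example superposes oscillations of separated frequencies, as in the Nash–Kuiper corrugations used by Lewicka and Pakzad (2017).

**THEOREM 4.4.** Let $m\ge1$, $n=2$ and $\varepsilon>0$. There is a smooth $f$, strongly monotone with constant $k=\frac12$, with the following property. If $\psi$ and a bounded $\nu$ satisfy (2.5), and (2.2) holds with $\nu$ in place of $\mu$, then

$$\sup_{p,t}|\nu(p)(t)|\ge(m-\varepsilon)\sup_{p,t}|\mu(p)(t)| .$$

In particular this holds for every multiplier map of a strongly convex program with constant $k$ that generates $\Lambda$.

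**PROOF.** Fix $R>2$ and let $N$ be large. The symbol $o(1)$ refers to $N\to\infty$ and is uniform in $p$. Put $N_t=N^{m+1-t}$ and

$$a_t(s)=\frac{\sqrt2R}{N_t}\sin N_ts,\qquad u(p)=\sum_{t=1}^ma_t(p_t),$$

$$\tilde\mu_t(p)=\int_{1/2}^{p_t}(1+a_t'^2)\,ds+2a_t'(p_t)\sum_{j<t}a_j(p_j).$$

The quadratic form of the Jacobian of $\tilde\mu$ is

$$\Big(\sum_ta_t'h_t\Big)^2+\sum_t\Big(1+2a_t''\sum_{j<t}a_j\Big)h_t^2 .$$

For $j<t$ we have $|a_t''a_j|\le2R^2/N$. Thus the form is at least $(h\nabla u)^2+\frac14|h|^2$ for large $N$. Integration along a segment gives

$$\langle p-q,\tilde\mu(p)-\tilde\mu(q)\rangle\ge|u(p)-u(q)|^2+\tfrac14|p-q|^2 . \tag{4.2}$$

Put $\Xi(p)(t)=\frac12p_te$ for $t<m$, and $\Xi(p)(m)=\frac12p_me+u(p)(1,-1)$. The right side of (4.2) is $\frac12\|\Xi(p)-\Xi(q)\|^2$, so Lemma 2.4 supplies $f$.

The point $\Lambda(p)$ is obtained from $\Xi(p)$ by truncating $u$ to $[-p_m/2,p_m/2]$, and $u=o(1)$. Hence $\mu=\tilde\mu+o(1)$, and for large $N$ we have $\Lambda=\Xi$ on the cube $Q=[1/R,1-1/R]^m$. Since $\int_{1/2}^sa_t'^2=R^2(s-\frac12)+o(1)$,

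$$\sup|\mu|\le\tfrac12(1+R^2)+o(1). \tag{4.3}$$

Let $\psi,\nu$ be as in the statement. Then $\psi$ is convex and Lipschitz. Choose $g_t$ with $g_t''=m\,a_t'^2$ and $g_t'(\frac12)=0$, and let $\bar p$ maximize $\psi(p)-\sum_tg_t(p_t)$ on $Q$.

Suppose that $\bar p$ is interior to $Q$. For any $h$, the estimate (2.2) for $\nu$ gives, as $s\downarrow0$,

$$\begin{aligned}\psi(\bar p+sh)+\psi(\bar p-sh)-2\psi(\bar p)&=\int_0^sh[\nu(\bar p+\tau h)-\nu(\bar p-\tau h)]\,d\tau\\&\ge s^2\big[(h\nabla u(\bar p))^2+\tfrac14|h|^2\big]+o(s^2).\end{aligned}$$

By maximality, with all derivatives evaluated at $\bar p$,

$$m\sum_t(a_t'h_t)^2\ge\Big(\sum_ta_t'h_t\Big)^2+\tfrac14|h|^2 .$$

If some $a_t'$ vanishes, this fails for the $t$-th unit vector. Otherwise it fails for $h_t=1/a_t'$. Hence $\bar p$ lies on the boundary of $Q$.

If $\bar p_t=1-1/R$, maximality and (2.5) give $\nu(\bar p)(t)\ge g_t'(\bar p_t)$. If $\bar p_t=1/R$, they give the reverse inequality. In either case

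$$\sup|\nu|\ge mR^2\big(\tfrac12-\tfrac1R\big)-o(1).$$

Compare this with (4.3), taking first $R$ and then $N$ large. ∎

**REMARK 4.5.** If $\nu-\mu$ is monotone, then $\nu$ inherits (2.2). The factor $m$ in Theorem 4.2 is therefore exact as well. In the example, $f(x,t)$ depends only on $x(1),\dots,x(t)$, so memory of Volterra type suffices for the full loss.

## 5. Continuous Programming.

We return to the time set $[0,T]$. The Hölder estimate by itself gives the following result.

**THEOREM 5.1.** If $f$ is strongly monotone with constant $k$, then $\Lambda$ is generated by a program with modulus $k^2r^4/(64M^2T)$.

**PROOF.** By (2.2), $k\|\Lambda(p)-\Lambda(q)\|^2\le2M\sqrt T\,\|p-q\|$. For $\psi(p)=\|p\|^2$ and $\nu(p)=2p$ we have $D(q,p)=\|q-p\|^2$. Apply Lemma 2.6 with $\Theta(s)=k^2s^2/(4M^2T)$. ∎

In Sections 3 and 4, monotonicity brought the power down to 2, apart from a logarithm. Theorem 5.3 shows that here it gives no improvement. The proof uses a continuous version, for finite sets, of the extension theorem of Debrunner and Flor (1964).

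**LEMMA 5.2.** Let $x_i\in X$ and $g_i\in L_n^\infty$ be finitely many points with $\langle x_i-x_j,g_i-g_j\rangle>0$ for $i\ne j$. Then there is a monotone map $g$ from $X$ into the convex hull of the $g_i$ such that $g(x_i)=g_i$. It is a Lipschitz function of the numbers $v_i(x)=\langle x,g_i\rangle$.

**PROOF.** Let $2\beta>0$ be a lower bound for the given inner products, and put

$$W_{ij}=\tfrac12\langle x_i+x_j,g_i-g_j\rangle+\beta\delta_{ij}.$$

The symmetric part of $W$ is $\beta I$. Let $w(x)$ be the unique solution, on the unit simplex, of the variational inequality for $w\mapsto Ww-v(x)$. Put $g(x)=\sum_iw_i(x)g_i$. Adding the inequalities for $x$ and $y$ gives

$$\langle x-y,g(x)-g(y)\rangle=[v(x)-v(y)][w(x)-w(y)]\ge\beta|w(x)-w(y)|^2 .$$

This proves monotonicity and the Lipschitz property.

Let $x=x_j$ and let $w$ be the $j$-th vertex. For $i\ne j$, the $i$-th component of $Ww-v(x)$ exceeds the $j$-th by $\frac12\langle x_i-x_j,g_i-g_j\rangle-\beta\ge0$. Hence this vertex is $w(x_j)$. ∎

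**THEOREM 5.3.** Let $n=2$ and let $\omega\ge0$ satisfy $\limsup_{r\to0}\omega(r)/r^4=\infty$. There is a bounded, uniformly continuous $f$, strongly monotone with constant 1, whose solution map is generated by no program with modulus $\omega$.

**PROOF.** As in Pisier (1975), a dyadic tree will obstruct uniform convexity.

*One tree.* Fix an interval $I\subset[0,T]$ of length $\ell$ and a number $0<c\le1$. Let $r$ be so small that

$$\kappa=\frac r{\sqrt{2\ell}}\le\min\big(c,\tfrac1{16}\big),\qquad N=\Big\lfloor\Big(\frac{c\ell}{16r^2}\Big)^2\Big\rfloor\ge1 ,$$

and put $\delta=1/(8\sqrt N)$.

To the words $\sigma$ in the letters $+,-$ of length less than $N$, assign distinct Rademacher functions $\varrho_\sigma$ of $I$, extended by zero. Starting from $p_\emptyset=\frac12$ and $d_\emptyset=0$, define

$$b_\sigma=\varrho_\sigma\,\mathbf 1\{|p_\sigma-\tfrac12|\le\tfrac14\},\qquad p_{\sigma\pm}=p_\sigma\pm\delta b_\sigma,\qquad d_{\sigma\pm}=\pm b_\sigma .$$

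Then $\frac18\le p_\sigma\le\frac78$ for all words of length at most $N$.

The $b_\sigma$ are orthogonal. Indeed, of two distinct words one, say $\sigma$, is not a prefix of the other, $\tau$. On $I$ the function $\varrho_\sigma$ is then independent of the pair $(p_\sigma,b_\tau)$. It follows that $\|p_\sigma-\frac12\|^2\le N\delta^2\ell=\ell/64$. Chebyshev's inequality gives $\|b_\sigma\|^2\ge\frac34\ell$.

By orthogonality, $\langle p_\sigma-p_\tau,d_\sigma\rangle$ is zero if $\sigma$ is a prefix of $\tau$, and is at least $\frac34\delta\ell$ otherwise. Hence

$$\langle p_\sigma-p_\tau,d_\sigma-d_\tau\rangle\ge\tfrac34\delta\ell\qquad(\sigma\ne\tau).$$

Let $u_\sigma=\kappa\mathbf 1_I$ for words of odd length and $u_\sigma=0$ for the others. Put

$$x_\sigma=\tfrac12p_\sigma e+u_\sigma(1,-1),\qquad g_\sigma=c\,d_\sigma e-u_\sigma(1,-1).$$

Then $x_\sigma\in S_{p_\sigma}$. For $\sigma\ne\tau$, the choice of $N$ gives

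$$\langle x_\sigma-x_\tau,g_\sigma-g_\tau\rangle=c\langle p_\sigma-p_\tau,d_\sigma-d_\tau\rangle-2\|u_\sigma-u_\tau\|^2\ge\tfrac34c\delta\ell-r^2\ge\tfrac12r^2 .$$

Lemma 5.2 supplies a monotone $g$ with $g(x_\sigma)=g_\sigma$ and with components bounded by $2c$. It depends only on the restriction of $x$ to $I$, and it vanishes when $x=\frac14e$ on $I$.

*All trees.* Carry out this construction on disjoint intervals $I_j$, $j\ge1$, with $c_j=2^{-j}$. By the hypothesis on $\omega$ we may choose $r_j$ so that also

$$(c_j\ell_j/16)^2\,\omega(r_j)/r_j^4\ge j . \tag{5.1}$$

Let $g^{(j)}$ be the resulting maps and put $f(x)=x+\sum_jg^{(j)}(x)$. The series converges uniformly, so $f$ is bounded, uniformly continuous and strongly monotone with constant 1.

At a point $x_\sigma$ of the $j$-th tree, all other terms of the series vanish. Therefore $f(x_\sigma)=(\frac12p_\sigma+c_jd_\sigma)e$. Its two components are equal, so (1.2) holds and $\Lambda(p_\sigma)=x_\sigma$.

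*The obstruction.* Suppose that $\Phi$ has modulus $\omega$ and generates $\Lambda$. In the $j$-th tree, the point $z=\frac12(x_{\sigma+}+x_{\sigma-})$ lies in $S_{p_\sigma}$ at distance $r_j$ from $x_\sigma$. Since $x_\sigma$ minimizes $\Phi$ on that set, convexity and (2.4) give

$$\max\big(\Phi(x_{\sigma+}),\Phi(x_{\sigma-})\big)\ge\Phi(z)\ge\Phi(x_\sigma)+2\omega(r_j).$$

Along some branch, $\Phi$ therefore increases by at least $2N_j\omega(r_j)$. By (5.1) this is at least $j$. Since $j$ is arbitrary, $\Phi$ is unbounded, a contradiction. ∎

**COROLLARY 5.4.** For $n=2$ there is a bounded, uniformly continuous, strongly monotone $f$ on the time set $[0,T]$ whose solution map is generated by no program with modulus $cr^a$, for any $c>0$ and $a<4$. In particular it is generated by no strongly convex program.

**PROOF.** Apply Theorem 5.3 with $\omega(r)=r^4\log(2+1/r)$. Since $X$ is bounded, a positive multiple of an objective with modulus $cr^a$ has modulus $\omega$, and it generates the same map. ∎
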